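# A Carne–Varopoulos bound without distance and the critical repair time of failure-aware Katz centralities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Carne–Varopoulos and Demko–Moss–Smith state that powers and resolvents of a symmetric matrix decay with graph distance. Distance also underlies the recent analysis of failure-aware temporal Katz centralities by Bergermann, Gravili, Simoncini and Stoll. It gives no information when failures and repairs occur next to each other.

We show that, for symmetric nonnegative matrices, distance can be replaced by order. The walks of length $n$ that pass through $h$ prescribed disjoint sets of links in a prescribed order form a matrix of norm at most $2\rho^n e^{-h^2/(2n)}$, where $\rho$ is the spectral radius. The sets may lie anywhere. The underlying resolvent inequality also allows overlapping sets and is attained by weighted paths. We use it to determine, up to a constant factor, the repair time that makes the failure-aware model stable on all undirected networks. Let $c<1$ be the spectral radius of the damped intact network. If every outage lasts at least $4\sqrt{c/(1-c)}$ time steps, truncation errors decay exponentially, uniformly in the network, the failure pattern and the number of layers. For every integer $\tau$ with $2\le\tau\le\frac15\sqrt{c/(1-c)}$, outages of length $\tau$ on a cycle produce exponentially large centralities.

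## 1. Introduction

Many centrality measures are weighted counts of walks. Katz centrality [11] is the standard example, and its temporal versions count walks through a sequence of layers [9, 10]. Such measures can be approximated locally because walks between distant nodes have little total weight.

Two classical results make this precise. Let $A$ be symmetric with spectral radius $\rho(A)$, and let $d$ be the graph distance between the nodes $x$ and $y$. The Gaussian bound of Carne [4] and Varopoulos [16] reads

$$|[A^n]_{xy}|\le 2\rho(A)^n e^{-d^2/(2n)}. \tag{1.1}$$

If $\rho(A)\le c<1$, the argument of Demko, Moss and Smith [8] gives

$$|[(I-A)^{-1}]_{xy}|\le \frac{2\lambda^d}{1-c},\qquad \lambda=\frac{1-\sqrt{1-c^2}}{c}. \tag{1.2}$$

There are extensions to other matrix functions [2], to perturbed centralities [15], and to centered nonreversible chains [12]. Peyre [14] gave a probabilistic proof of (1.1) that tolerates occasional long jumps. Virág [17] proved asymptotically sharp comparisons of hitting times with those of walks on a path. In each of these results, the decay comes from a distance.

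Bergermann, Gravili, Simoncini and Stoll [3] recently coupled consecutive layers of a temporal network through their difference. The walks counted by this model must pass through the modified links in chronological order. For one event per time step, [3, Section 4] bounds their contribution in terms of the distances between consecutive events. This bound shows no decay for adjacent events, and its prefactor grows exponentially with the number of layers. Yet the experiments in [3] show decay and bounded accumulated errors for adjacent events as well. This suggests two questions. Does a prescribed order force decay by itself? And when can the model be truncated safely over an unlimited period of failures and repairs?

### 1.1. Contributions

We answer the first question with a sharp inequality, and the second up to a constant factor in the repair time.

- Theorem 3.3 bounds the weight of the walks that pass through given sets of links in a given order, for every symmetric nonnegative matrix. For $h$ disjoint sets, it yields (1.1) and (1.2) in operator norm, with $h$ in place of $d$ and the same constants. The graph may have diameter one.
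- A finite stationary reversible Markov chain cannot traverse $h$ disjoint sets of links in order faster, in the sense of Laplace transforms, than simple random walk leaves $(-h,h)$. See Corollary 3.7.
- The smallest repair time that guarantees stability of the failure-aware model on every undirected network is of order $(1-c)^{-1/2}$ as $c\to1$. The upper bound, Theorem 4.3, allows any number of simultaneous and recurring events at any locations. Proposition 4.6 gives the lower bound.
- For repair times above the upper bound, Corollary 5.1 controls the accumulated error of the recursive truncation in [3], independently of the network size and the number of layers.

### 1.2. Notation

Throughout, $A\in\mathbb R^{N\times N}$ is symmetric and nonnegative. Inequalities between vectors or matrices are entrywise. For $\rho(A)<1$ we write

$$K(A)=(I-A)^{-1},\qquad \|a\|_K=(a^\top K(A)a)^{1/2}\le\frac{\|a\|_2}{\sqrt{1-\rho(A)}}.$$

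Since $K(A)\ge0$, this norm is monotone on nonnegative vectors. The Chebyshev polynomial $T_h$ satisfies $T_h(\cosh\theta)=\cosh(h\theta)$.

A *link* is an unordered pair $\{x,y\}$ with $A_{xy}>0$, where $x=y$ is allowed. A walk $\gamma=(x_0,\dots,x_n)$ has length $n$, links $e_i=\{x_{i-1},x_i\}$, and weight $w(\gamma)=\prod_{i=1}^nA_{x_{i-1}x_i}$. Intervals of layers are intervals of integers.

## 2. Models for networks with failures and repairs

### 2.1. The failure-aware multiplex model

Let $A$ be the adjacency matrix of the intact network with the damping parameter absorbed, so that $\rho(A)\le c$ for some $c\in(0,1)$. A *history* specifies for each layer $\ell=1,\dots,L$ whether a link $e$ is present, $\chi_\ell(e)=1$, or absent, $\chi_\ell(e)=0$. Let $A_\ell$ be obtained from $A$ by setting the entries of absent links to zero, and put $W_\ell=A_{\ell+1}-A_\ell$.

The supra-adjacency matrix $\mathcal M_L$ of [3] is block upper bidiagonal, with diagonal blocks $A_\ell$ and superdiagonal blocks $W_\ell$. The centrality vector is $\underline{\mathbf c}=(I-\mathcal M_L)^{-1}\mathbf 1$. By [3, Proposition 4.1], the blocks of the inverse are

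$$X_{k,\ell}=K(A_k)W_kK(A_{k+1})\cdots W_{\ell-1}K(A_\ell),\qquad k\le\ell. \tag{2.1}$$

The $k$-th block of $\underline{\mathbf c}$ is therefore $\mathbf c_k=\sum_{\ell=k}^LX_{k,\ell}\mathbf 1$.

In [3], the network is a line graph. Its nodes are pipes or streets, and a link is present when both of its nodes are intact. If some layer is fully intact, we may take $c$ to be the parameter $c_\alpha$ of that paper.

### 2.2. Repair times

**Definition 2.1.** Let $\tau\ge1$ be an integer. A history has *repair time at least $\tau$* if every link that is present in layers $k$ and $\ell$, with $0\le\ell-k\le\tau$, is present in all layers between them.

Thus a link that fails stays absent for at least $\tau$ layers. It may fail again immediately after its repair. If the nodes of a line graph have this property, then so do its links.

The condition resembles a dwell time for switched systems [13]. However, it constrains each link separately, so the network may change at every step.

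## 3. Decay of ordered walks

An *itinerary* is a sequence $\mathcal F=(\mathcal F_1,\dots,\mathcal F_h)$ of sets of links. A walk *follows* $\mathcal F$ if there are steps $n_1<\dots<n_h$ with $e_{n_j}\in\mathcal F_j$. All other steps are unrestricted.

Let $[Q_n]_{xy}$ be the total weight of the walks of length $n$ from $x$ to $y$ that follow $\mathcal F$, each counted once. For $\rho(A)<1$, put $R=\sum_{n\ge0}Q_n$. Let $B_j$ agree with $A$ on the links of $\mathcal F_j$ and vanish elsewhere.

### 3.1. The main inequality

We need two lemmas. The first iterates the first-passage decomposition used in [1, Proposition 2.2].

**Lemma 3.1.** *If $\rho(A)<1$, then*
$$R=K(A-B_1)B_1\,K(A-B_2)B_2\cdots K(A-B_h)B_h\,K(A).$$

*Proof.* Set $n_0=0$, and let $n_j$ be the first step after $n_{j-1}$ that uses $\mathcal F_j$. A walk follows $\mathcal F$ exactly when all these steps exist. Between $n_{j-1}$ and $n_j$ the walk avoids $\mathcal F_j$, and after $n_h$ it is arbitrary. Summing over this unique decomposition gives the formula. ∎

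**Lemma 3.2.** *Let $t,\theta,u,v,u',v'\ge0$. Set*
$$z=u\sinh t+\sqrt{v^2+u^2\cosh^2t},$$
*and define $z'$ in the same way from $u',v'$. Then*

$$v^2+u^2+2zu\sinh t=z^2, \tag{3.1}$$

$$vv'+uu'+(zu'+z'u)\sinh t\le zz', \tag{3.2}$$

$$vv'-uu'+(vu'+v'u)\sinh(t+\theta)\le zz'\cosh\theta. \tag{3.3}$$

*Proof.* Squaring $z-u\sinh t$ gives (3.1). The Cauchy–Schwarz inequality gives
$$(z-u\sinh t)(z'-u'\sinh t)\ge vv'+uu'\cosh^2t,$$
which is (3.2).

For (3.3), write $v=\varrho\cos\xi$ and $u\cosh t=\varrho\sin\xi$ with $\varrho\ge0$ and $\xi\in[0,\pi/2]$. Do the same for $u',v'$. With $\eta=\tanh t$ we have $z=\varrho(1+\eta\sin\xi)$. The left side of (3.3) equals $\varrho\varrho'$ times
$$\big[\cos(\xi+\xi')+\sinh\theta\,\sin(\xi+\xi')\big]+\eta\cosh\theta\,\sin(\xi+\xi')+\eta^2\sin\xi\sin\xi'.$$
The bracket is at most $\cosh\theta$, and $\sin(\xi+\xi')\le\sin\xi+\sin\xi'$. Hence the expression is at most $\cosh\theta\,(1+\eta\sin\xi)(1+\eta\sin\xi')$. ∎

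We can now state our main result.

**Theorem 3.3.** *Let $A$ be symmetric and nonnegative, let $\mathcal F$ be any itinerary, and let $\theta_1,\dots,\theta_h\ge0$. Put*
$$\Theta=\sum_{j=1}^h\theta_j,\qquad A(\theta)=A+\sum_{j=1}^h(\cosh\theta_j-1)B_j.$$

*(i) If $\rho(A)<1$ and $\rho(A(\theta))\le1$, then*

$$a^\top Rb\le\frac{\|a\|_K\|b\|_K}{\cosh\Theta}\qquad\text{for all }a,b\ge0. \tag{3.4}$$

*(ii) For every $n\ge1$, with no condition on the spectral radii,*

$$\|Q_n\|_2\le\frac{\rho(A(\theta))^n}{\cosh\Theta}. \tag{3.5}$$

*Sketch of the proof.* Lemma 3.1 expresses $a^\top R$ through $h$ successive linear systems. We test these systems against vectors built recursively from the function $z$ of Lemma 3.2. At stage $j$, links outside $\mathcal F_j$ contribute a nonpositive amount by (3.2). The links in $\mathcal F_j$ contribute at most a quadratic form in $(\cosh\theta_j-1)B_j$ by (3.3). The spectral condition absorbs the sum of these forms, which proves (i). A Perron–Frobenius argument then gives (ii). Appendix A contains the complete proof.

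The method descends from the weighted energy estimates of Combes and Thomas [5] and Davies [7], whose weights are functions of position. Progress along an itinerary is not a function of position, so our test vectors are built from the solutions themselves.

**Corollary 3.4.** *Suppose that every link belongs to at most $r\ge1$ of the sets $\mathcal F_j$. Then*

$$\|Q_n\|_2\le2\rho(A)^ne^{-h^2/(2rn)}. \tag{3.6}$$

*If $\rho(A)\le c$ with $c\in(0,1)$, then for all $a,b\ge0$,*

$$a^\top Rb\le\frac{\|a\|_K\|b\|_K}{T_h\big(1+\frac{1-c}{rc}\big)},\qquad \|R\|_2\le\frac1{(1-c)\,T_h\big(1+\frac{1-c}{rc}\big)}. \tag{3.7}$$

*Proof.* Take all $\theta_j$ equal to $\vartheta$. Then $A(\theta)\le(1+r(\cosh\vartheta-1))A$, and
$$1+r(\cosh\vartheta-1)\le\cosh^r\vartheta\le e^{r\vartheta^2/2}.$$
Choosing $\vartheta=h/(rn)$ in (3.5) gives (3.6). Choosing $1+r(\cosh\vartheta-1)=1/c$ in (3.4) gives the first bound in (3.7). The second follows because the norm of $R\ge0$ is attained at nonnegative vectors. ∎

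To recover the classical bounds, let $\mathcal F_j$ consist of the links between the spheres of radii $j-1$ and $j$ around $x$, for $j=1,\dots,d$. These sets are disjoint, and every walk from $x$ to $y$ follows them. Since $T_d(1/c)\ge\lambda^{-d}/2$, Corollary 3.4 contains (1.1) and (1.2) for nonnegative matrices.

**Example 3.5.** Equality in (3.4) occurs for every choice of $\theta_1,\dots,\theta_h>0$. On the nodes $0,\dots,h$, let $J$ be the sum of the positive definite blocks
$$\frac1{\sinh\theta_j}\begin{bmatrix}\cosh\theta_j&-1\\-1&\cosh\theta_j\end{bmatrix},$$
with the $j$-th block placed in rows and columns $j-1,j$. Let $D$ be the diagonal of $J$, put $A=I-D^{-1/2}JD^{-1/2}$, and let $\mathcal F_j$ consist of the link $\{j-1,j\}$.

Then $\rho(A)<1$. Moreover $\rho(A(\theta))=1$, because $I-A(\theta)$ is congruent to a weighted path Laplacian. All rows of $J$ except the last annihilate the vector with entries $\cosh(\theta_1+\dots+\theta_j)$, $j=0,\dots,h$. Hence $[J^{-1}]_{0h}=[J^{-1}]_{hh}/\cosh\Theta$. Reversing the path gives $[J^{-1}]_{0h}=[J^{-1}]_{00}/\cosh\Theta$. Therefore
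$$R_{0h}=[K(A)]_{0h}=\frac{\sqrt{[K(A)]_{00}[K(A)]_{hh}}}{\cosh\Theta}.$$

**Remark 3.6.** Nonnegativity is essential here, although (1.1) and (1.2) do not need it. The symmetric Toeplitz matrix of order $h+1$ with symbol $\operatorname{sign}(\cos t)$ has norm at most one, and its first off-diagonal entries equal $2/\pi$. For the itinerary of Example 3.5, it gives $[Q_h]_{0h}=(2/\pi)^h$. This exceeds $2e^{-h/2}$ for large $h$. Thus (3.6) cannot follow from symmetry and the location of the spectrum alone.

### 3.2. Reversible Markov chains

Let $(Y_n)$ be an irreducible reversible Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. Let $\zeta$ be the first $n$ for which $(Y_0,\dots,Y_n)$ follows $\mathcal F$.

**Corollary 3.7.** *Suppose that every link belongs to at most $r$ of the sets $\mathcal F_j$. Then*
$$\mathbb P_\pi(\zeta\le n)\le2e^{-h^2/(2rn)},\qquad \mathbb P_x(\zeta\le n,\ Y_n=y)\le2\sqrt{\pi_y/\pi_x}\;e^{-h^2/(2rn)}.$$
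*If the sets are disjoint, then $\mathbb E_\pi c^\zeta\le1/T_h(1/c)$ for all $c\in(0,1)$.*

*Proof.* The matrix $A_{xy}=\sqrt{\pi_x/\pi_y}\,P_{xy}$ is symmetric and has spectral radius one. The two probabilities equal $\sqrt\pi^{\,\top}Q_n\sqrt\pi$ and $\sqrt{\pi_y/\pi_x}\,[Q_n]_{xy}$, so (3.6) applies. For the last claim, write $\mathbb E_\pi c^\zeta=(1-c)\sum_nc^n\,\mathbb P_\pi(\zeta\le n)$ and apply (3.7) to $cA$. ∎

The function $1/T_h(1/c)$ is the generating function of the time at which simple random walk, started at zero, leaves $(-h,h)$.

**Example 3.8.** Let $S_1,\dots,S_h$ be disjoint sets of states, and let $\mathcal F_j$ contain the links that meet $S_j$. Then $r=2$. Hence the stationary chain visits these sets in order, at times in $[1,n]$, with probability at most $2e^{-h^2/(4n)}$. Quadratic lower bounds for the mean duration of an ordered tour of a graph are classical [6]. The present bound controls the lower tail.

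Similarly, a walk traverses the links of its loop erasure in order. So the loop erasure of $(Y_0,\dots,Y_n)$ equals a given path of length $h$ from $x$ to $y$ with $\mathbb P_x$-probability at most $2\sqrt{\pi_y/\pi_x}\,e^{-h^2/(2n)}$. This holds even if $x$ and $y$ are neighbors.

## 4. Structure of the multiplex matrix inverse under repairs

We return to the setting of Section 2. From now on, $\mathcal F_m$ is the set of links with $\chi_m(e)\ne\chi_{m+1}(e)$.

The walks that contribute to $X_{k,\ell}$ follow $(\mathcal F_k,\dots,\mathcal F_{\ell-1})$. However, one walk may contribute many times and with both signs. The next two lemmas describe the resulting cancellation.

For each link $e$, let $G(e)$ be the upper bidiagonal matrix, indexed by layers, with
$$[G(e)]_{mm}=\chi_m(e),\qquad [G(e)]_{m,m+1}=\chi_m(e)-\chi_{m+1}(e).$$

**Lemma 4.1.** *For a walk $\gamma$ with links $e_1,\dots,e_n$, put $\sigma_{k\ell}(\gamma)=[G(e_1)\cdots G(e_n)]_{k\ell}$. Then*
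$$[X_{k,\ell}]_{xy}=(-1)^{\ell-k}\sum_{\gamma:\,x\to y}w(\gamma)\,\sigma_{k\ell}(\gamma),$$
*and the series converges absolutely.*

*Proof.* The $(x,y)$ entry of the $(k,\ell)$ block of $\mathcal M_L$ is $(-1)^{\ell-k}A_{xy}[G(\{x,y\})]_{k\ell}$. Insert this into the Neumann series. Convergence is absolute because $|\mathcal M_L|$ is block triangular with spectral radius at most $c$. ∎

We call a row vector $\pm\mathbf 1_{[i,j]}$ a *signed interval*.

**Lemma 4.2.** *Suppose that the layers in $[i,j+1]$ in which $e$ is present form an interval, possibly empty. Then $\mathbf 1_{[i,j]}G(e)$ is zero or a signed interval contained in $[i,j+1]$. Its entry at $j+1$ is nonzero only if $e\in\mathcal F_j$.*

*Proof.* The vector $f=\mathbf 1_{[i,j]}G(e)$ vanishes outside $[i,j+1]$. Omitting the argument $e$, its remaining entries are
$$f_i=\chi_i,\qquad f_m=\chi_{m-1}\quad(i<m\le j),\qquad f_{j+1}=\chi_j-\chi_{j+1}.$$
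This proves the last claim. It also gives $f=0$ if $e$ is absent throughout $[i,j+1]$.

Otherwise, let $[i',j']\subseteq[i,j+1]$ be the interval of presence. If $i'=j+1$, then $f=-\mathbf 1_{\{j+1\}}$. If $i'\le j$, then $f$ is the indicator of a possibly empty interval. Its left end is $i$ if $i'=i$, and $i'+1$ otherwise. Its right end is $j'+1$ if $j'\le j$, and $j$ otherwise. ∎

**Theorem 4.3.** *Let $A$ be symmetric and nonnegative with $\rho(A)\le c$, where $c\in(0,1)$. Let $s\ge1$ be an integer with $T_s\big(\frac{1+c}{2c}\big)>2$, and put*
$$\beta=\Big(T_s\big(\tfrac{1+c}{2c}\big)-1\Big)^{-1}<1.$$
*Then every history with repair time at least $2s-1$ satisfies*

$$\|X_{k,\ell}\|_2\le\frac4{1-c}\,\beta^{\lfloor(\ell-k)/s\rfloor}\qquad\text{for all }k\le\ell. \tag{4.1}$$

*In particular, if the repair time is at least $\tau\ge4\sqrt{c/(1-c)}$, then (4.1) holds with $s=\lceil2\sqrt{c/(1-c)}\,\rceil$ and $\beta\le\frac12$.*

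*Sketch of the proof.* Along each walk, we write the $k$-th row of $G(e_1)\cdots G(e_n)$ as a sum of short signed intervals. We split an interval before it becomes too long for Lemma 4.2. Between its creation and its splitting, the walk must follow an itinerary of $s$ sets in which each link occurs at most twice. By Corollary 3.4, this costs a factor $1/T_s(\frac{1+c}{2c})$ in the norm $\|\cdot\|_K$. Each split creates at most two intervals, so the branching is subcritical. The details are in Appendix B.

**Remark 4.4.** The proof also gives decay in space. Let $d$ be the least length of a walk from $x$ to $y$ that follows $(\mathcal F_k,\dots,\mathcal F_{\ell-1})$. Shorter walks have $\sigma_{k\ell}(\gamma)=0$. Appendix B bounds the sum of $w(\gamma)|\sigma_{k\ell}(\gamma)|$, and for $A\neq0$ we may apply it to $cA/\rho(A)$. Under the hypotheses of Theorem 4.3, this yields
$$|[X_{k,\ell}]_{xy}|\le\frac4{1-c}\,\beta^{\lfloor(\ell-k)/s\rfloor}\Big(\frac{\rho(A)}c\Big)^{d}.$$
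For $c>\rho(A)$, the entries therefore decay with the length of the tour through the events, as in [3]. The prefactor now decreases with $\ell-k$.

**Example 4.5.** The experiments in [3] use $c=0.8$. Since $T_3(9/8)=297/128>2$, a repair time of five layers suffices on every network, with $s=3$ and $\beta=128/169$. For $c=0.5$ and $c=0.9$, Theorem 4.3 requires three and seven layers, respectively.

The order of the repair time cannot be improved, even for a line graph with one event per step.

**Proposition 4.6.** *Let $\tau\ge2$ and $c\in(0,1)$. Let $A$ be $c/2$ times the adjacency matrix of the cycle on the nodes $1,\dots,2\tau$. Starting from the intact cycle, let the nodes $1,\dots,\tau$ fail one per step. Then repair them one per step in the same order, and repeat. This history has repair time at least $\tau$, and*
$$\|X_{1,1+2\tau p}\mathbf 1\|_\infty\ge\big(T_{4\tau}(1/c)-1\big)^{-p}\qquad\text{for all }p\ge1.$$
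*If $\tau\le\frac15\sqrt{c/(1-c)}$, the right side is at least $(7/5)^p$.*

Appendix C contains the proof.

## 5. Computational consequences

The update strategy of [3, Section 5.2] keeps the diagonal block of each new block column and the $h+1$ blocks above it. It costs $h+1$ linear solves of size $N$ per layer. Applied recursively from $L=1$ with exact solves, it produces the vector $\overline{\underline{\mathbf c}}$ with blocks
$$\overline{\mathbf c}_k=\sum_{\ell=k}^{\min\{k+h+1,\,L\}}X_{k,\ell}\mathbf 1.$$

**Corollary 5.1.** *Under the hypotheses of Theorem 4.3, for all $N$, $L$ and $h\ge0$,*
$$\frac{\|\overline{\underline{\mathbf c}}-\underline{\mathbf c}\|_2}{\|\underline{\mathbf c}\|_2}\le\frac{12s}{(1-c)(1-\beta)}\,\beta^{\lfloor(h+2)/s\rfloor}.$$

*Proof.* Summing (4.1) over $\ell\ge k+h+2$ gives
$$\|\overline{\mathbf c}_k-\mathbf c_k\|_2\le\frac{4s\sqrt N}{(1-c)(1-\beta)}\,\beta^{\lfloor(h+2)/s\rfloor}.$$
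Since $0\le A_\ell\le A$ and $|W_\ell|\le A$, we have $\|I-\mathcal M_L\|_2\le1+2c<3$. Hence $\|\underline{\mathbf c}\|_2\ge\sqrt{NL}/3$. ∎

The left side is the cumulated error measured in [3]. For repair times of at least $4\sqrt{c/(1-c)}$, a relative accuracy $\varepsilon\le\frac12$ can thus be maintained indefinitely with
$$O\Big(\frac1{\sqrt{1-c}}\log\frac1{\varepsilon(1-c)}\Big)$$
solves per layer.

**Remark 5.2.** For the history of Proposition 4.6 with $\tau\le\frac15\sqrt{c/(1-c)}$, no fixed $h$ is sufficient. By (2.1), the truncated vector has norm $O(\sqrt L)$. Adding layer $L$ changes the first block of the exact vector by $X_{1,L}\mathbf 1$, so $\|\underline{\mathbf c}\|_2$ grows exponentially along a subsequence of $L$. On that subsequence, the relative error tends to one.

## 6. Conclusions

For symmetric nonnegative matrices, passing through $h$ disjoint sets of links in order obeys the same Gaussian and Chebyshev bounds as traveling distance $h$. Together with a cancellation among walks, this shows that the critical repair time of failure-aware Katz centralities is of order $(1-c)^{-1/2}$ as $c\to1$.

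The inequality (3.4) is attained, but our explicit bounds on the critical repair time differ by a factor of $20$. The sharp constant remains open. We also do not treat histories in which a small fraction of the outages are short.

## Appendix A. Proof of Theorem 3.3

Steps 1–3 prove (i), and Step 4 deduces (ii). Write $H=I-A$ and $K=H^{-1}$.

**Step 1: The test vectors.** Fix $a\ge0$ and define the nonnegative vectors
$$\nu_0=a,\qquad u_j=K(A-B_j)\nu_{j-1},\qquad \nu_j=B_ju_j\qquad(j=1,\dots,h).$$
Then $\nu_{j-1}=(H+B_j)u_j=Hu_j+\nu_j$. Lemma 3.1 and symmetry give $a^\top Rb=\nu_h^\top Kb$. By the Cauchy–Schwarz inequality, it suffices to prove

$$\cosh\Theta\,\|\nu_h\|_K\le\|a\|_K. \tag{A.1}$$

Put $t_0=0$ and $t_j=\theta_1+\dots+\theta_j$. Define vectors $z_h,\dots,z_0$ by
$$z_h=(\sinh t_h)\,K\nu_h,\qquad z_{j-1}=u_j\sinh t_{j-1}+\sqrt{z_j^2+u_j^2\cosh^2t_{j-1}},$$
where squares and roots are entrywise. Then $0\le z_h\le\dots\le z_0$. Set
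$$\Phi_j=\|\nu_j\|_K^2+2\sinh t_j\;z_j^\top\nu_j-z_j^\top Hz_j.$$
At the two ends,

$$\Phi_h=\cosh^2\Theta\,\|\nu_h\|_K^2,\qquad \Phi_0=\|a\|_K^2-z_0^\top Hz_0. \tag{A.2}$$

**Step 2: One stage.** We claim that

$$\Phi_j-\Phi_{j-1}\le(\cosh\theta_j-1)\,z_{j-1}^\top B_jz_{j-1}. \tag{A.3}$$

Abbreviate $u=u_j$, $v=z_j$, $z=z_{j-1}$, $B=B_j$ and $t=t_{j-1}$. In this step, the subscripts $x,y$ denote entries. From $\nu_{j-1}=Hu+\nu_j$ and $\nu_j=Bu$ we get
$$\|\nu_{j-1}\|_K^2-\|\nu_j\|_K^2=u^\top Hu+2u^\top Bu.$$
Therefore
$$\begin{aligned}
\Phi_j-\Phi_{j-1}={}&z^\top Hz-v^\top Hv-u^\top Hu-2u^\top Bu\\
&+2\sinh(t+\theta_j)\,v^\top Bu-2\sinh t\;z^\top(H+B)u.
\end{aligned}$$
Substitute $H=I-(A-B)-B$ and use the symmetry of $A$ and $B$. The right side becomes
$$\begin{aligned}
&\sum_x\big[z_x^2-v_x^2-u_x^2-2z_xu_x\sinh t\big]\\
&+\sum_{x,y}(A-B)_{xy}\big[v_xv_y+u_xu_y+(z_xu_y+z_yu_x)\sinh t-z_xz_y\big]\\
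&+\sum_{x,y}B_{xy}\big[v_xv_y-u_xu_y+(v_xu_y+v_yu_x)\sinh(t+\theta_j)-z_xz_y\big].
\end{aligned}$$
The first sum vanishes by (3.1). The second is nonpositive by (3.2), since $A-B\ge0$. The third is at most $(\cosh\theta_j-1)z^\top Bz$ by (3.3), since $B\ge0$. This proves (A.3).

**Step 3: Summation.** Since $B_j\ge0$ and $0\le z_{j-1}\le z_0$, we may replace $z_{j-1}$ by $z_0$ on the right of (A.3). Summing over $j$ and using (A.2) gives
$$\cosh^2\Theta\,\|\nu_h\|_K^2\le\|a\|_K^2-z_0^\top\big(I-A(\theta)\big)z_0.$$
The matrix $I-A(\theta)$ is positive semidefinite because $\rho(A(\theta))\le1$. This proves (A.1), and hence (i).

**Step 4: Walks of fixed length.** Assume first that $\rho(A(\theta))<1$. Then $\rho(A)<1$, so (i) applies. Put $\delta=1/\cosh\Theta$.

A walk that follows $\mathcal F$ still follows it after being extended at either end. Thus $A^mQ_n\le Q_{n+m}$ and $Q_nA^m\le Q_{n+m}$. Summing over $m\ge0$ gives $KQ_n\le R$ and $Q_nK\le R$.

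For $b\ge0$, part (i) now yields
$$\|Q_nb\|_K^2\le(Q_nb)^\top Rb\le\delta\,\|Q_nb\|_K\|b\|_K,$$
so $\|Q_nb\|_K\le\delta\|b\|_K$. In the same way, $Q_nK\le R$ gives $\|Q_n^\top a\|_K\le\delta\|a\|_K$ for $a\ge0$.

By the Perron–Frobenius theorem, $Q_n^\top Q_n$ has a nonnegative eigenvector $b\ne0$ with eigenvalue $\|Q_n\|_2^2$. Hence
$$\|Q_n\|_2^2\,\|b\|_K=\|Q_n^\top Q_nb\|_K\le\delta^2\|b\|_K,$$
and $\|Q_n\|_2\le\delta$.

For general $A$, apply this to $A/\omega$ with $\omega>\rho(A(\theta))$. It gives $\|Q_n\|_2\le\delta\omega^n$. Letting $\omega$ decrease to $\rho(A(\theta))$ proves (ii). ∎

## Appendix B. Proof of Theorem 4.3

Renumber the layers so that $k=0$, and repeat the last layer indefinitely. This affects neither $X_{0,\ell}$ nor the repair time. Write $K=K(A)$ and
$$\delta=1/T_s\big(\tfrac{1+c}{2c}\big)<\tfrac12,\qquad\text{so that}\quad\beta=\frac{\delta}{1-\delta}.$$

**Step 1: Decomposition into tokens.** A *token of type $q\ge0$* is a signed interval $\pm\mathbf 1_{[i,j]}$ with
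$$(q-1)s<i\le j<(q+1)s.$$
Along each walk we maintain a finite list of tokens whose sum is row $0$ of $G(e_1)\cdots G(e_n)$. At the start of the walk, one token $\mathbf 1_{\{0\}}$ is born, with type $0$ and generation $0$.

When the walk uses a link $e$, we multiply every token by $G(e)$. Since $j+1-i\le2s-1$, the assumption on the repair time makes Lemma 4.2 applicable. A token of type $q$ then has three possible outcomes.

- If the product is zero, the token is removed.
- If its right end is below $(q+1)s$, it continues as the same token.
- If its right end equals $(q+1)s$, the token *splits*. We replace it by the restrictions of the product to $((q-1)s,qs]$ and to $(qs,(q+1)s]$, discarding the first if it is zero. These are newborn tokens of the next generation, with types $q$ and $q+1$.

These rules preserve the sum, and the list after $n$ steps depends only on those steps. Every token of type $q$ is born with right end at most $qs$.

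**Step 2: Splitting forces an itinerary.** Consider a token of type $q$ that splits. Its right end increases by at most one per step. So for each $m=qs,\dots,(q+1)s-1$ there is a first step after its birth that moves this end from $m$ to $m+1$. These steps occur in increasing order of $m$, and by Lemma 4.2 the step for $m$ uses a link of $\mathcal F_m$. Between the birth and the split, the walk therefore follows
$$\mathcal F^{(q)}=(\mathcal F_{qs},\dots,\mathcal F_{(q+1)s-1}).$$

Since $s\le2s-1$, the layers in $[qs,(q+1)s]$ that contain a given link form an interval. Hence each link belongs to at most two sets of $\mathcal F^{(q)}$. Let $R_q$ be the matrix $R$ of this itinerary. Corollary 3.4 with $r=2$ gives

$$a^\top R_qb\le\delta\,\|a\|_K\|b\|_K\qquad(a,b\ge0). \tag{B.1}$$

**Step 3: Counting generations.** Fix $a\ge0$, and give a walk $\gamma$ starting at $x$ the mass $a_xw(\gamma)$. Define $[\nu_{g,q}]_y$ by summing, over all walks ending at $y$, the mass of the walk times the number of tokens of generation $g$ and type $q$ born at its end. Define $\mu_{g,q}$ in the same way, counting the tokens of generation $g$ and type $q$ that split at its end.

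Then $\nu_{0,0}=a$ and $\nu_{0,q}=0$ for $q>0$. With $\mu_{g,-1}=0$, the splitting rule gives

$$\nu_{g+1,q}\le\mu_{g,q}+\mu_{g,q-1}. \tag{B.2}$$

Consider pairs consisting of a walk ending at $y$ and a token of generation $g$ and type $q$ born along it. A token is born once and splits at most once. Therefore:

- $[\mu_{g,q}^\top K]_y$ is the total mass of the pairs in which the token has split.
- $[\nu_{g,q}^\top R_q]_y$ is the total mass of the pairs in which the walk follows $\mathcal F^{(q)}$ after the birth.

By Step 2, every pair of the first kind is also of the second kind. Hence $\mu_{g,q}^\top K\le\nu_{g,q}^\top R_q$. Together with (B.2) and $K\ge I$, this shows by induction on $g$ that all these vectors are finite.

Multiplying the last inequality by $\mu_{g,q}\ge0$ and using (B.1), we obtain
$$\|\mu_{g,q}\|_K\le\delta\,\|\nu_{g,q}\|_K.$$
The norm is monotone on nonnegative vectors, so (B.2) and Pascal's rule yield

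$$\|\nu_{g,q}\|_K\le\binom gq\delta^g\|a\|_K. \tag{B.3}$$

**Step 4: The block estimate.** Let $q=\lfloor\ell/s\rfloor$. Only tokens of types $q$ and $q+1$ can be nonzero at $\ell$. So $|\sigma_{0\ell}(\gamma)|$ is at most the number of tokens of these types born along $\gamma$. For $b\ge0$, it follows that
$$\sum_{x,y}a_xb_y\sum_{\gamma:\,x\to y}w(\gamma)|\sigma_{0\ell}(\gamma)|\le\sum_{g\ge0}(\nu_{g,q}+\nu_{g,q+1})^\top Kb.$$
By (B.3) and the identity $\sum_g\binom gq\delta^g=\delta^q/(1-\delta)^{q+1}$, the right side is at most
$$\Big(\frac{\delta^q}{(1-\delta)^{q+1}}+\frac{\delta^{q+1}}{(1-\delta)^{q+2}}\Big)\|a\|_K\|b\|_K=\frac{\beta^q}{(1-\delta)^2}\|a\|_K\|b\|_K\le\frac{4\beta^q}{1-c}\|a\|_2\|b\|_2.$$
By Lemma 4.1, this bounds $a^\top|X_{0,\ell}|b$, and (4.1) follows.

For the last assertion, let $s=\lceil2\sqrt{c/(1-c)}\,\rceil$. Then $s\le\lceil\tau/2\rceil$, so $2s-1\le\tau$. Since $T_s$ is convex on $[1,\infty)$ and $T_s'(1)=s^2$,
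$$T_s\big(\tfrac{1+c}{2c}\big)\ge1+s^2\,\frac{1-c}{2c}\ge3.$$
Thus $\beta\le\frac12$. ∎

## Appendix C. Proof of Proposition 4.6

**Step 1: Reduction to one period.** Number the layers from zero and write $K_m=K(A_m)$. During the first period, node $i\le\tau$ is absent exactly in the $\tau$ layers $i,\dots,\tau+i-1$. Hence the repair time is at least $\tau$.

Each $W_m$ is either nonnegative or nonpositive. By (2.1) and periodicity,
$$X_{0,2\tau p}=\pm(K_0Z)^pK_0,\qquad Z=|W_0|K_1|W_1|\cdots K_{2\tau-1}|W_{2\tau-1}|\ge0.$$
Since $K_0\mathbf 1\ge\mathbf 1$, the entry at node $\tau$ gives

$$\|X_{0,2\tau p}\mathbf 1\|_\infty\ge\big([K_0]_{\tau1}Z_{1\tau}\big)^p. \tag{C.1}$$

**Step 2: Resolvents of paths and cycles.** Let $\cosh\theta=1/c$ with $\theta>0$, and put $S_n=\sinh(n\theta)$. On a path with $n$ nodes and link weights $c/2$, the resolvent has the entries
$$[K]_{11}=[K]_{nn}=\frac2c\,\frac{S_n}{S_{n+1}},\qquad [K]_{1n}=\frac2c\,\frac{S_1}{S_{n+1}}.$$
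On the intact cycle, nodes $x,y$ at distance $d$ satisfy
$$[K_0]_{xy}=\frac{\cosh((\tau-d)\theta)}{c\,S_1S_\tau}\ge\frac1{c\,S_1S_\tau}.$$
These formulas follow by solving the three-term recurrence for a column of the resolvent.

**Step 3: One term of the product.** Apart from isolated nodes, layer $m\in[1,\tau]$ is the path $m+1,\dots,2\tau$. For $1\le m<\tau$, layer $\tau+m$ is the path $\tau+1,\dots,2\tau,1,\dots,m$.

In the expansion of $Z_{1\tau}$, keep only the term in which the $2\tau$ matrices $|W_m|$ use the steps
$$1\to2,\ \dots,\ \tau\to\tau+1,\qquad 2\tau\to1,\qquad 1\to2,\ \dots,\ \tau-1\to\tau.$$
Each step has weight $c/2$. The resolvent $K_\tau$ contributes the entry between the two ends of its path. Every other resolvent contributes the diagonal entry at one end. Therefore
$$Z_{1\tau}\ge\frac c2\Big(\prod_{n=\tau+1}^{2\tau-1}\frac{S_n}{S_{n+1}}\Big)^2\frac{S_1}{S_{\tau+1}}=\frac c2\,\frac{S_1S_{\tau+1}}{S_{2\tau}^2}.$$
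It follows that
$$[K_0]_{\tau1}Z_{1\tau}\ge\frac1{2S_{2\tau}^2}=\frac1{T_{4\tau}(1/c)-1}.$$
With (C.1), this proves the first bound.

Finally, $\cosh\theta\ge1+\theta^2/2$ gives $\theta\le\sqrt{2(1-c)/c}$. If $\tau\le\frac15\sqrt{c/(1-c)}$, then
$$T_{4\tau}(1/c)\le\cosh\big(4\sqrt2/5\big)<\frac{12}7,$$
so the growth factor per period exceeds $7/5$. ∎
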